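# Experimental Design with Arbitrary Costs Through Barrier Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we use a discrete barrier function to approximate D-optimal experimental design when the experiments have arbitrary costs. For unit costs, an $e$-approximation is known for every budget. For general costs, the known constant-factor guarantees require each budget to cover at least $d$ copies of the most expensive experiment, where $d$ is the dimension. We remove this requirement. For any fixed number of knapsack constraints and any fixed $\delta>0$, we give a deterministic polynomial-time $e$-approximation that exceeds the budgets by a factor of at most $1+\delta$. With a factor of $1.55$, it comes arbitrarily close to the optimum. Some excess is unavoidable for two or more knapsacks, and improving our trade-off between excess and ratio would improve the best known ratio for unit costs. The same barrier handles budgeted MAP inference in determinantal point processes. In contrast, we show that A- and E-optimal design with arbitrary costs cannot be approximated, even with any constant factor of additional budget.

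## 1 Introduction

A barrier function moves a constraint into the objective, so that an algorithm which only improves a potential stays feasible without further effort. Badanidiyuru, Karbasi, Kazemi and Vondrák [4] showed that this works for sets as well as for continuous variables. To maximize a submodular function under knapsack constraints, they divide the remaining gap in value by a slack $1-\gamma(S)$, where $\gamma(S)$ aggregates the load on all knapsacks. They then decrease this ratio by local moves.

In this paper, we use a potential of a similar form for rounding in optimal experimental design. We are given a ground set $\mathcal N=[n]$ of experiments. Experiment $i$ measures the inner product of an unknown parameter with a vector $v_i\in\mathbb Q^d$, with independent noise of unit variance. For a set $S$ of experiments, the least-squares estimator has covariance $X_S^{-1}$, where $X_S=\sum_{i\in S}v_iv_i^\top$. The A-, E- and D-criteria minimize the trace, the norm and the determinant of this covariance. Writing $D(S)=\det X_S$, we consider the problem

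$$
\mathrm{OPT}=\max\{D(S)\;:\;S\subseteq\mathcal N,\ c_j(S)\le 1\ \ \forall j\in[\ell]\},\tag{1}
$$

where $c_j(S)=\sum_{i\in S}c_{j,i}$ and all costs are non-negative. We call $S$ an **$(r,\beta)$-approximation** if $D(S)^{1/d}\ge \mathrm{OPT}^{1/d}/r$ and $c_j(S)\le\beta$ for all $j$.

Under a single cardinality constraint, Problem (1) has an $e$-approximation for every budget [21, 26]. For general costs, Lau and Zhou [19] obtain a $(1+\epsilon)$-approximation provided that every cost is $O(\epsilon/d)$. This condition excludes a design that combines a few expensive measurements with many cheap ones.

The standard convex relaxation is useless without such a condition. Let $e_1,\dots,e_d$ be free, and let $Ke_1,\dots,Ke_d$ cost $1$ each. A $1/d$ fraction of every expensive experiment gives $\det^{1/d}\ge K^2/d$. Every set of cost at most $d-1$ gives only $O(K^{2-2/d})$. To our knowledge, it has remained open whether the unit-cost guarantee extends to arbitrary costs.

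**Contributions.** We answer this question for all three criteria, up to an arbitrarily small excess in the budgets. For $\beta>1$, let

$$
h(\beta)=\frac{\beta^\beta}{(\beta-1)^{\beta-1}},\qquad r(\beta)=\max\Big\{1,\frac{e}{h(\beta)}\Big\}.
$$

- **Barrier-Design** gives an $(r(\beta)+O(\epsilon),\,\beta+O(\epsilon))$-approximation for any number $\ell$ of knapsacks, provided that every cost is at most $\epsilon^2/(8\ln(2\ell/\epsilon))$. This condition does not involve $d$.
- **Barrier-Design++** gives the same guarantee for arbitrary costs and fixed $\ell$. In particular, it gives an $(e,1+\delta)$-approximation and a $(1+\delta,1.55)$-approximation for every fixed $\delta>0$.
- The same method maximizes a principal minor under knapsack constraints. It loses a factor of essentially $e^{k}$, where $k$ is the size of the optimal set.
- For $\ell\ge2$, no finite ratio is possible without exceeding a budget. Any improvement of $r(\beta)$ would beat the ratio $e$ for unit costs. For the A- and E-criteria, even a ratio exponential in $d$ with a constant factor of additional budget is NP-hard to achieve.

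All our algorithms are deterministic. We do not resolve the case of a single budget that may not be exceeded at all.

**Paper Structure.** Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 presents the barrier function and our algorithms. Section 5 proves the hardness results.

## 2 Related Work

Nikolov [21] gave an $e^{k+o(k)}$-approximation for the largest $k\times k$ principal minor, which yields the ratio $e$ for designs with exactly $d$ experiments. Singh and Xie [26] extended this ratio to every cardinality. Approximation schemes are known when the cardinality is large relative to $d$ [1, 23, 26]. Lau and Zhou [18, 19] extended such schemes to knapsack constraints, under the large-budget condition stated above. In that regime their ratio is better than ours and they do not exceed the budgets. Further exchange algorithms for one budget appear in [29].

A second line of work studies matroid constraints. Nikolov and Singh [22] introduced a max-min relaxation for partition matroids, which was generalized in [2, 20, 27]. Algorithms for general matroids, with ratios that grow with the dimension, appear in [8, 9, 20]. Bansal and Xu study subdeterminants under partition matroids [5] and prove hardness of A- and E-design under partition constraints [6]. A single knapsack can be reduced to a partition matroid by rounding costs and guessing the spending on each class. That route inherits the ratio of the partition algorithm, and we know of none with ratio $e$.

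Budgeted MAP inference for determinantal point processes arises in document summarization [17]. Submodular methods approximate the *logarithm* of a determinant [14, 16], which gives no constant ratio for the determinant itself. Celis et al. [10] sample from such processes under budgets with unary costs.

We use several known ideas. We write our potential in the ratio form of [4]. Our relaxation is a variant of those in [2, 20, 22], and our distribution is a form of proportional volume sampling [23]. Exponential loads and conditional expectations go back to Raghavan [25], the change of measure is Cramér's, and partial enumeration is standard [28]. What is new is the certificate of Lemma 9, which holds for all prices simultaneously, and the two-sided barrier that turns it into a single set.

## 3 Preliminaries and Notation

After a common scaling, we assume $v_i\in\mathbb Z^d$. Prior information can be modeled by experiments of cost zero. For a vector $a$, let $a(S)=\sum_{i\in S}a_i$, and let $c_j(x)=\sum_i c_{j,i}x_i$. Products and exponentials of vectors are taken coordinatewise.

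For $y\ge 0$, let $X(y)=\sum_i y_iv_iv_i^\top$. The Cauchy–Binet formula states that

$$
\det X(y)=\sum_{|T|=d}D(T)\prod_{i\in T}y_i .\tag{2}
$$

We write $S\sim x$ when $S$ contains each $i$ independently with probability $x_i$. For a weight function $w:2^{\mathcal N}\to\mathbb R_{\ge0}$, let $W(x)=\mathbf E_{S\sim x}[w(S)]$. For $w=D$, formula (2) gives $W(x)=\det X(x)$.

For $a\in\mathbb R^{\mathcal N}$, put $q_i=1-x_i+x_ie^{-a_i}$ and $y_i=x_ie^{-a_i}/q_i$. Comparing factors shows that

$$
\Pr\nolimits_x[S]\,e^{-a(S)}=\Pr\nolimits_y[S]\prod_iq_i,
\qquad\text{and so}\qquad
\mathbf E_{S\sim x}\big[w(S)e^{-a(S)}\big]=W(y)\prod_iq_i .\tag{3}
$$

**Definition 1.** A weight function $w$ is *negatively correlated* if the following holds for every $y\in[0,1]^{\mathcal N}$ with $W(y)>0$. Under the distribution $\mu(S)=\Pr_y[S]\,w(S)/W(y)$, the events $i\in S$ and $k\in S$ have non-positive covariance for all $i\ne k$.

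**Lemma 2.** *The function $D$ is negatively correlated.*

*Proof.* Let $u_i=\sqrt{y_i}\,X(y)^{-1/2}v_i$. Setting $y_i$ to zero multiplies $\det X(y)$ by $1-\|u_i\|^2$. Setting both $y_i$ and $y_k$ to zero multiplies it by $(1-\|u_i\|^2)(1-\|u_k\|^2)-\langle u_i,u_k\rangle^2$. Hence $\mu(i\notin S)=(1-y_i)(1-\|u_i\|^2)$, and the covariance equals $-(1-y_i)(1-y_k)\langle u_i,u_k\rangle^2$. ∎

**Definition 3.** A point $x\in[0,1]^{\mathcal N}$ *certifies $V$ up to $A$* if

$$
\mathbf E_{S\sim x}\big[w(S)\,e^{\langle a,x\rangle-a(S)}\big]\ge V\qquad\text{for all }a\in[0,A]^{\mathcal N}.
$$

One can read $a$ as a price vector. The definition says that the value $V$ survives when we charge a set for spending more than $x$ and reward it for spending less.

Throughout, $\epsilon\in(0,1/10]$ and

$$
\theta=\frac2\epsilon\ln\frac{2\ell}{\epsilon},\qquad \kappa=\frac{\epsilon}{4\theta}=\frac{\epsilon^2}{8\ln(2\ell/\epsilon)}.
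$$

We describe the algorithms in exact arithmetic. Every quantity that we divide by or take the logarithm of lies between $2^{-p}$ and $2^{p}$, where $p$ is polynomial in the input length and $1/\epsilon$. Polynomially many bits of precision therefore suffice, with the rounding errors absorbed by a slightly smaller $\epsilon$.

## 4 The Barrier Function and Our Algorithms

We first define the barrier function and show that it rounds any certificate. We then compute a certificate for Problem (1), and remove the assumption of small costs by enumeration. Finally, we extend the method to determinantal point processes.

### 4.1 The Barrier-Rounding Algorithm

Fix a fractional point $x$. For prices $\lambda\in\mathbb R^\ell_{\ge0}$, define

$$
w_\lambda(S)=w(S)\exp\Big(\sum_j\lambda_j\big(c_j(x)-c_j(S)\big)\Big),\qquad Z(\lambda)=\mathbf E_{S\sim x}[w_\lambda(S)] .
$$

Let $\mu_\lambda(S)=\Pr_x[S]\,w_\lambda(S)/Z(\lambda)$, and let $m_j=m_j(\lambda)$ be the mean of $c_j(S)$ under $\mu_\lambda$. We aggregate the knapsacks into one load and define the potential by

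$$
\gamma(S)=\sum_{j=1}^{\ell}\Big(e^{\theta(c_j(S)-m_j-\epsilon)}+e^{\theta(m_j-c_j(S)-\epsilon)}\Big),
\qquad
\phi(S)=\frac{1/w_\lambda(S)}{1-\gamma(S)} .
$$

For $w=D$, the numerator is the priced determinant of the covariance. As in [4], the denominator vanishes before any knapsack overflows.

Our barrier also has a second wall, which keeps the cost from becoming too *small*. This wall is needed because the prices can be huge. A set that saves even a little budget could otherwise have a good priced value and a negligible determinant.

We work with the multilinear extension of $1/\phi$:

$$
\Phi(z)=\mathbf E_{S\sim z}\big[w_\lambda(S)\,(1-\gamma(S))\big].
$$

This is a linear combination of $2\ell+1$ expressions of the form (3), so it can be computed from $W$. The means $m_j$ can be computed from $W$ as well. Indeed, by (3), $\mu_\lambda$ has the form of Definition 1 for some $y$, and $\mu_\lambda(i\notin S)=(1-y_i)\,W(y-y_ie_i)/W(y)$.

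> **Algorithm 1: Barrier-Rounding**
>
> **Input:** a weight function $w$, costs $c_1,\dots,c_\ell$, and a point $x$.
>
> 1. Set $\lambda\leftarrow0$.
> 2. While one of the following updates applies to some $j$, perform it:
>    - if $m_j(\lambda)>c_j(x)+3\epsilon$, increase $\lambda_j$ by $1$;
>    - if $\lambda_j\ge1$ and $m_j(\lambda)<c_j(x)+\epsilon$, decrease $\lambda_j$ by $1$.
> 3. Fix $\lambda$ and $m_1,\dots,m_\ell$, and set $z\leftarrow x$.
> 4. For $i=1,\dots,n$, set $z_i$ to the value in $\{0,1\}$ that makes $\Phi(z)$ larger.
> 5. Return $\{i:z_i=1\}$.

**Theorem 4.** *Let $w$ be negatively correlated and bounded by $w_{\max}$, and let every cost be at most $\kappa$. Suppose that $c_j(x)\le2$ for all $j$, and that $x$ certifies $V>0$ up to an integer $A>\frac2\epsilon\ln(w_{\max}/V)$. Then Algorithm 1 makes fewer than $A$ price updates and returns a set $S$ with*

$$
w(S)\ge(1-\epsilon)V\qquad\text{and}\qquad c_j(S)\le c_j(x)+4\epsilon\quad\text{for all } j.
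$$

We first show that the mean cost changes slowly with the price.

**Lemma 5.** *Fix $\lambda$ and $j$, and let $\psi(s)=\ln\mathbf E_{\mu_\lambda}[e^{sc_j(S)}]$. Then for all real $s$,*

$$
0\le\psi''(s)\le\kappa\,\psi'(s)\qquad\text{and}\qquad e^{-\kappa|s|}m_j\le\psi'(s)\le e^{\kappa|s|}m_j .
$$

*Proof.* The derivatives $\psi'(s)$ and $\psi''(s)$ are the mean and the variance of $c_j(S)$ under the distribution $\nu\propto\mu_\lambda\, e^{sc_j}$. By (3), $\nu$ has the form of Definition 1. All covariances are non-positive and all costs are non-negative, so

$$
\psi''(s)\le\sum_ic_{j,i}^2\,\nu(i\in S)\le\kappa\,\psi'(s).
$$

Integrating this differential inequality from $\psi'(0)=m_j$ gives the second claim. ∎

Next, we bound the number of price updates.

**Lemma 6.** *Step 2 stops after fewer than $A$ updates, and at that point $Z(\lambda)\ge V$.*

*Proof.* Let $t_j=c_j(x)+2\epsilon$, and note that $t_j+\epsilon\le3$. The function $\Lambda(\lambda)=\ln Z(\lambda)+2\epsilon\sum_j\lambda_j$ satisfies $\partial_j\Lambda=t_j-m_j(\lambda)$.

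Suppose that we increase $\lambda_j$ by one. By Lemma 5, throughout this move,

$$
m_j\ge e^{-\kappa}(t_j+\epsilon)\ge t_j+\epsilon-3\kappa\ge t_j+\epsilon/2 .
$$

Suppose instead that we decrease $\lambda_j$ by one. Then throughout the move,

$$
m_j\le e^{\kappa}(t_j-\epsilon)\le t_j-\epsilon+6\kappa\le t_j-\epsilon/2 .
$$

Thus every update decreases $\Lambda$ by at least $\epsilon/2$.

After $s\le A$ updates we have $\sum_j\lambda_j\le A$, so the prices $a_i=\sum_j\lambda_jc_{j,i}$ lie in $[0,A]$. The certificate gives $Z(\lambda)\ge V$, and therefore

$$
\ln V\le\Lambda(\lambda)\le\Lambda(0)-s\epsilon/2\le\ln w_{\max}-s\epsilon/2 .
$$

It follows that $s<A$. ∎

With these prices, the starting point is well inside the barrier.

**Lemma 7.** *After Step 3, we have $\Phi(x)\ge(1-\epsilon)V$.*

*Proof.* The stopping condition gives $m_j\le 2+3\epsilon\le3$. Since $\kappa\theta\le1/4$, Lemma 5 yields $\psi''(s)\le3e^{1/4}\kappa\le4\kappa$ for $|s|\le\theta$. By Taylor's theorem,

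$$
\ln\mathbf E_{\mu_\lambda}\big[e^{\pm\theta(c_j(S)-m_j)}\big]\le2\kappa\theta^2=\epsilon\theta/2 .
$$

Summing the $2\ell$ terms of $\gamma$ gives $\mathbf E_{\mu_\lambda}[\gamma(S)]\le2\ell e^{-\epsilon\theta/2}=\epsilon$. Finally, $\Phi(x)=Z(\lambda)\,(1-\mathbf E_{\mu_\lambda}[\gamma(S)])$, and $Z(\lambda)\ge V$ by Lemma 6. ∎

**Proof of Theorem 4.** The function $\Phi$ is affine in each coordinate, so Step 4 never decreases it. The output therefore satisfies

$$
w_\lambda(S)\,(1-\gamma(S))\ge(1-\epsilon)V>0 .
$$

In particular $\gamma(S)<1$, which forces $|c_j(S)-m_j|<\epsilon$ for every $j$.

We combine this with the stopping condition of Step 2. First, $c_j(S)<c_j(x)+4\epsilon$ for all $j$. Second, $c_j(S)>c_j(x)$ whenever $\lambda_j>0$, and hence $w(S)\ge w_\lambda(S)$. Since $1-\gamma(S)\le1$, we conclude that $w(S)\ge(1-\epsilon)V$. ∎

### 4.2 The Barrier-Design Algorithm

In this section, all costs are at most $\kappa$. For later use, we allow budgets $B_j\in[0,1]$ in place of $1$, and we let $S^*$ be an optimal set for these budgets.

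If $\mathrm{OPT}=0$, the empty set is optimal. We can return it whenever $D(\mathcal N)=0$, or a run reaches $A$ price updates, or its output exceeds the promised costs. We therefore assume $\mathrm{OPT}>0$, which means $\mathrm{OPT}\ge1$ by integrality.

Let $A$ be the smallest integer larger than $\frac2\epsilon(\ln D(\mathcal N)+d+1)$. We use the relaxation

$$
\max_{x\in\mathcal P}R(x),\qquad R(x)=\min_{b\in[0,A]^{\mathcal N}}F(x,b),\qquad F(x,b)=\ln\det X(xe^{-b})+\langle x,b\rangle,\tag{4}
$$

where $\mathcal P=\{x\in[1/n,1]^{\mathcal N}:c_j(x)\le B_j+\epsilon\ \ \forall j\}$. The inner player may shrink a vector, at a price proportional to the fraction of it that was bought. This defeats the example in Section 1, where tiny fractions of long vectors were enough.

The function $F$ is concave in $x$. It is convex in $b$, because (2) makes its first term a log-sum-exp. Let $p_i=x_ie^{-b_i}v_i^\top X(xe^{-b})^{-1}v_i\in[0,1]$. The partial derivatives of $F$ are $p_i/x_i+b_i$ and $x_i-p_i$, and both are at most $n+A$ in absolute value. Standard methods for convex-concave problems [15, 24] thus solve (4) to additive error $\epsilon$ in polynomial time.

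> **Algorithm 2: Barrier-Design**
>
> **Input:** vectors $v_i$, costs at most $\kappa$, budgets $B_j$, and $\beta\in(1,1.55]$.
>
> 1. Find $x\in\mathcal P$ with $R(x)\ge\max_{\mathcal P}R-\epsilon$.
> 2. Set $x'_i\leftarrow\min\{1,\beta x_i\}$ for all $i$.
> 3. Return the output of Algorithm 1 on $w=D$ and $x'$.

**Theorem 8.** *Algorithm 2 runs in time polynomial in the input length and $1/\epsilon$. It returns a set $S$ with $c_j(S)\le\beta B_j+6\epsilon$ for all $j$, and*

$$
D(S)\ge(1-2\epsilon)\,r(\beta)^{-d}\,\mathrm{OPT}.
$$

The main step is to turn the value of the relaxation into a certificate.

**Lemma 9.** *For every $x\in\mathcal P$, the point $x'$ certifies $r(\beta)^{-d}e^{R(x)}$ up to $A$.*

*Proof.* Let $\rho=\ln r(\beta)\ge0$, and fix $a\in[0,A]^{\mathcal N}$. Put $q_i=1-x'_i+x'_ie^{-a_i}$ and $y_i=x'_ie^{-a_i}/q_i$. By (3), the logarithm of the expectation in Definition 3 equals

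$$
\ln\det X(y)+\sum_i(\ln q_i+a_ix'_i).\tag{5}
$$

Choose $b_i=\max\{0,\ln(x_i/y_i)-\rho\}$. Since $x_i/y_i=(x_i/x'_i)\,q_ie^{a_i}\le e^{a_i}$, we have $b\in[0,A]^{\mathcal N}$. Moreover, $x_ie^{-b_i}\le e^\rho y_i$ for every $i$. Therefore

$$
\ln\det X(y)\ge\ln\det X(xe^{-b})-\rho d\ge R(x)-\langle x,b\rangle-\rho d .
$$

By (5), it suffices to prove that $\ln q_i+a_ix'_i\ge x_ib_i$ for each $i$. We drop the index $i$.

If $b=0$, the claim follows from $q\ge e^{-ax'}$, which is Jensen's inequality. Otherwise $b=\ln(x/x')+\ln q+a-\rho$, and the claim becomes

$$
(1-x)\ln q+a(x'-x)+x\ln(x'/x)+\rho x\ge0 .\tag{6}
$$

If $x'=1$, then $q=e^{-a}$. The first two terms of (6) cancel, and the other two are non-negative.

It remains to consider $x'=\beta x<1$. We write $q$ as the convex combination

$$
q=\frac{1-x'}{1-x}\cdot(1-x)+\frac{x'-x}{1-x}\cdot(1-x)\,\frac{\beta}{\beta-1}\,e^{-a}.
$$

The weighted arithmetic-geometric mean inequality, together with $(1-x)\ln(1-x)\ge-x$, gives

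$$
(1-x)\ln q+a(x'-x)\ge-x+(\beta-1)\,x\ln\frac{\beta}{\beta-1}.
$$

Hence the left side of (6) is at least $x\,(-1+\ln h(\beta)+\rho)$. This is non-negative by the definition of $r(\beta)$. ∎

**Proof of Theorem 8.** Let $\bar x_i=1$ for $i\in S^*$, and $\bar x_i=1/n$ otherwise. Then $c_j(\bar x)\le B_j+\kappa$, so $\bar x\in\mathcal P$. For every $b\ge0$, formula (2) gives

$$
\det X(\bar xe^{-b})\ge\sum_{T\subseteq S^*,\,|T|=d}e^{-b(T)}D(T)\ge e^{-b(S^*)}\,\mathrm{OPT}.
$$

Since $\langle\bar x,b\rangle\ge b(S^*)$, we obtain $R(\bar x)\ge\ln\mathrm{OPT}$.

By Lemma 9, the point $x'$ of Algorithm 2 certifies $V=e^{-\epsilon}r(\beta)^{-d}\,\mathrm{OPT}$ up to $A$. We have $V\ge e^{-d-1}$, because $r(\beta)\le e$. We also have $D(S)\le D(\mathcal N)$ for all $S$, so $A$ is large enough for Theorem 4. Finally, $c_j(x')\le\beta(B_j+\epsilon)\le2$.

Lemma 2 and Theorem 4 now give $D(S)\ge(1-\epsilon)V\ge(1-2\epsilon)\,r(\beta)^{-d}\,\mathrm{OPT}$. They also give $c_j(S)\le\beta(B_j+\epsilon)+4\epsilon\le\beta B_j+6\epsilon$. The running time is polynomial because $A$ is. ∎

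### 4.3 The Barrier-Design++ Algorithm

We now allow arbitrary costs. Call an experiment *large* if it costs more than $\kappa$ in some knapsack. A feasible set contains at most $\ell/\kappa$ large experiments, so we can enumerate them.

> **Algorithm 3: Barrier-Design++**
>
> 1. For each feasible set $H$ of large experiments:
>    - set $B_j\leftarrow1-c_j(H)$ for all $j$;
>    - delete the large experiments outside $H$, and make those in $H$ free;
>    - run Algorithm 2 on this instance to obtain $S_H$.
> 2. Return the set $S_H\cup H$ with the largest determinant.

**Theorem 10.** *For arbitrary costs and every $\beta\in(1,1.55]$, Algorithm 3 returns a set $S$ with $c_j(S)\le\beta+6\epsilon$ for all $j$, and*

$$
D(S)\ge(1-2\epsilon)\,r(\beta)^{-d}\,\mathrm{OPT}.
$$

*Its running time is $n^{O(\ell\epsilon^{-2}\log(\ell/\epsilon))}$ times a polynomial in the input length.*

*Proof.* By Theorem 8, every candidate costs at most $c_j(H)+\beta B_j+6\epsilon\le\beta+6\epsilon$ in knapsack $j$. Consider the run in which $H$ consists of the large experiments of an optimal set. That set is feasible in the reduced instance, so $D(S_H)$ satisfies the claimed bound. Adding $H$ cannot decrease the determinant. ∎

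**Corollary 11.** *For all fixed $\ell$ and $\delta\in(0,1/2]$, Problem (1) has a deterministic polynomial-time $(e,1+\delta)$-approximation and a deterministic polynomial-time $(1+\delta,1.55)$-approximation.*

*Proof.* For the first claim, take $\beta=1+\delta/2$ and $\epsilon=\delta/12$. Then $\ln h(\beta)\ge\beta\ln\beta\ge\delta/2$, so $r(\beta)\le e^{1-\delta/2}$. The determinant is at least $(1-\delta/6)\,e^{\delta d/2}e^{-d}\,\mathrm{OPT}\ge e^{-d}\,\mathrm{OPT}$.

For the second claim, take $\beta=1.545$, for which $\ln h(\beta)>1.002$ and hence $r(\beta)=1$. Then take $\epsilon=\min\{\delta/4,\,1/1200\}$. ∎

When the number of knapsacks is not fixed, we can avoid enumeration altogether.

**Corollary 12.** *For arbitrary $\ell$ and arbitrary costs, one can find in polynomial time a set $S$ with $D(S)\ge0.8\,\mathrm{OPT}$ and $c_j(S)=O(\log2\ell)$ for all $j$.*

*Proof.* Delete the experiments that are infeasible on their own. Let $\epsilon=1/10$ and $\beta=1.55$. Multiply all costs and budgets by $\kappa$, and apply Theorem 8. In the original units, each cost is at most $\beta+0.6/\kappa$. ∎

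### 4.4 The Generalization to Determinantal Point Processes

Let $L$ be a rational positive semidefinite $n\times n$ matrix. Budgeted MAP inference asks for a feasible set $S^*$ that maximizes the principal minor $\det L_S$, where $\det L_\varnothing=1$. This objective is not monotone, but Algorithm 1 never used monotonicity. We only need a new certificate.

**Theorem 13.** *Within the time bound of Theorem 10, one can find a set $S$ with $c_j(S)\le1+5\epsilon$ for all $j$, and*

$$
\det L_S\ge(1-3\epsilon)\,e^{-|S^*|}\det L_{S^*}.
$$

*Proof.* We enumerate the set $H$ of large elements of $S^*$ and the number $k=|S^*\setminus H|$. Among all runs, we keep the best output that obeys the cost bound. Consider the correct guess.

Since $\det L_{S^*}\ge1$, the matrix $L_H$ is nonsingular. We delete all large elements, replace $L$ by the Schur complement of $L_H$, and set $B_j=1-c_j(H)$. The new minor of a set $S$ is the old minor of $S\cup H$ divided by $\det L_H$. Thus $O=S^*\setminus H$ is optimal in the new instance, and $\det L_O\ge1$.

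Let $w(S)=\det L_S$. Its extension is $W(y)=\det(I-\operatorname{diag}(y)+\operatorname{diag}(y)L)$. For $y\in(0,1)^{\mathcal N}$, the distribution of Definition 1 is a determinantal point process with a symmetric marginal kernel $K$. Its covariances are $-K_{ii'}^2\le0$ [17]. By continuity, $w$ is negatively correlated.

Let $A$ be the smallest integer larger than $\frac2\epsilon(\ln\det(I+L)+n+1)$. Choose an inverse polynomial $\xi$ with $n\xi\,(3+A+\ln(1/\xi))\le\epsilon$. Define

$$
P(y)=\sum_S\det L_S\prod_{i\in S}y_i,\qquad R(x)=\min_{b\in[\ln\xi,\,A]^{\mathcal N}}\ \ln P(xe^{-b})+\langle x,b\rangle .
$$

If $L$ is the Gram matrix of vectors $u_i$, then $P(y)=\det(I+\sum_iy_iu_iu_i^\top)$. The objective is therefore concave in $x$ and convex in $b$, as in (4). We maximize $R$ to additive error $\epsilon$ over the points $x\in[\xi,1-\xi]^{\mathcal N}$ with $\sum_ix_i\le k+n\xi$ and $c_j(x)\le B_j+\epsilon$ for all $j$. On this domain the partial derivatives are polynomially bounded.

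The point $\bar x$ that equals $1-\xi$ on $O$ and $\xi$ elsewhere lies in this domain. Keeping only the term $S=O$ of $P$, we get

$$
R(\bar x)\ge\ln\det L_O-n\xi\,(2+A+\ln(1/\xi)).
$$

Now fix $a\in[0,A]^{\mathcal N}$, and let $b_i=a_i+\ln(1-x_i)\in[\ln\xi,A]$. Then $\mathbf E_{S\sim x}[w(S)e^{-a(S)}]=P(xe^{-b})\prod_i(1-x_i)$. Consequently,

$$
\ln\mathbf E_{S\sim x}\big[w(S)e^{\langle a,x\rangle-a(S)}\big]\ge R(x)+\sum_i(1-x_i)\ln(1-x_i)\ge R(x)-k-n\xi .
$$

Hence $x$ certifies $V=e^{-k-2\epsilon}\det L_O\ge e^{-n-1}$ up to $A$. Since $w\le\det(I+L)$, Theorem 4 applies. It returns a set of cost at most $B_j+5\epsilon$ in knapsack $j$ and weight at least $(1-3\epsilon)e^{-k}\det L_O$. Adding $H$ completes the proof. ∎

## 5 Hardness Results

We first show that the excess in the budgets cannot be removed in general.

**Proposition 14.** *For $\ell=2$, it is NP-hard to decide whether $\mathrm{OPT}>0$. Hence no $(r,1)$-approximation exists for any finite $r$, unless $\mathrm P=\mathrm{NP}$.*

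*Proof.* Take a Partition instance $s_1,\dots,s_d$ with sum $2T$. Create two copies of each unit vector $e_i$, with cost vectors $(s_i/T,0)$ and $(0,s_i/T)$. A nonsingular design contains a copy of every $e_i$. Such a design fits both budgets if and only if the numbers split into two parts of sum $T$. ∎

Next, we relate our trade-off to the problem of choosing exactly $d$ vectors. Its best known ratio is $e$ [21], and it is NP-hard to approximate within some constant larger than $1$ [12].

**Proposition 15.** *An $(r,\beta)$-approximation for Problem (1) with $\ell=1$ and $\beta>1$ yields an $(r\,h(\beta))$-approximation for choosing exactly $d$ vectors.*

*Proof.* Give every vector cost $1/d$, and let $S$ be the returned set, so that $|S|\le\beta d$. By (2), $\sum_{i\in S}D(S\setminus\{i\})=(|S|-d)\,D(S)$. Deleting vectors greedily thus leaves a set $T$ of size $d$ with $D(T)\ge D(S)/\binom{|S|}{d}$.

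Binomial probabilities are at most one, so $\binom{|S|}{d}\beta^{-d}(1-1/\beta)^{(\beta-1)d}\le1$. This says that $\binom{|S|}{d}\le h(\beta)^d$. ∎

Consequently, any ratio below $r(\beta)$, at a point where $r(\beta)>1$, would improve on [21]. Moreover, $h(\beta)\to1$ as $\beta\to1$. A ratio and an excess that both tend to $1$ are therefore impossible unless $\mathrm P=\mathrm{NP}$.

Finally, we show that the other two criteria behave very differently. The reduction follows the known connection between set cover and sparse regression [3, 13]. It uses the following result of [7], as stated in [3]. For every constant $C$, given a family of subsets of $[p]$ and an integer $k\le p$, it is NP-hard to distinguish two cases:

- some $k$ of the sets partition $[p]$;
- no $Ck$ of the sets cover $[p]$.

**Theorem 16.** *For all fixed positive integers $C$ and $t$, it is NP-hard to find a set of cost at most $C$ whose A-criterion is within a factor $2^{d^t}$ of the optimum for budget $1$. The same holds for the E-criterion. Both claims hold for $\ell=1$.*

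*Proof.* Let $d=p+1$ and $K=2d\cdot2^{d^t}$. The free experiments are $(e_u,0)$ for $u\in[p]$, together with $(K\mathbf 1,-1)$. For each set in the family, with indicator vector $s$, there is an experiment $(Ks,0)$ of cost $1/k$.

Suppose that $k$ sets partition $[p]$. Let $S$ consist of their experiments and all free experiments. If $g=\sum_{i\in S}\alpha_iv_i$, then $g^\top X_S^{-1}g\le\|\alpha\|^2$ by the Gauss–Markov theorem. Each of the first $p$ unit vectors is itself in $S$. The last unit vector is the sum of the $k$ paid vectors minus $(K\mathbf 1,-1)$. Hence

$$
\|X_S^{-1}\|\le\operatorname{tr}X_S^{-1}\le p+k+1<2d .
$$

Suppose instead that no $Ck$ sets cover $[p]$. Then any $S$ of cost at most $C$ leaves some element $u$ uncovered. The vector $g=(e_u,K)$ is orthogonal to every experiment in $S$, except possibly $(e_u,0)$. Thus $g^\top X_Sg\le1$, while $\|g\|^2>K^2$. Either $X_S$ is singular, or $\operatorname{tr}X_S^{-1}\ge\|X_S^{-1}\|\ge K^2$.

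The two cases differ by a factor larger than $2^{d^t}$, and $K$ has polynomially many bits. ∎

## 6 Conclusion

In this paper, we used a barrier function to round fractional designs under knapsack constraints, with no condition relating the budgets to the dimension. For any fixed number of knapsacks, D-optimal design with arbitrary costs has the same ratio $e$ as with unit costs, once the budgets may be exceeded by an arbitrarily small factor. The A- and E-criteria admit no comparable guarantee. The main remaining question is whether D-optimal design has a constant ratio under a single budget that must be met exactly.
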